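# The Price of Removing the Bias of Constant-step Stochastic Approximation with Markovian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic approximation with constant step-size $\alpha$, driven by a finite Markov chain whose unknown kernel depends on $m$ coordinates of the parameter. We ask whether the bias of the averaged iterates can be removed using the run itself, and how much variance this costs. We construct a regression estimator that reduces the bias to $O(\alpha^{k+1})$ with one run and one step-size. It multiplies the Polyak–Ruppert covariance by $\binom{k+m/2}{k}$, which is $1+m/2$ for the first bias term. A matching local minimax bound holds at every instance. We also find the exact factor for varying step-sizes and show that it is strictly smaller than that of Richardson–Romberg extrapolation. The gain requires observing the chain: if part of the state is hidden, one step-size is not enough and extrapolation becomes exactly optimal.

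## 1 Introduction

A stochastic approximation (SA) algorithm searches for the zero $\theta^*$ of a mean field $\bar f$ through a recurrence

$$\theta_{n+1}=\theta_n+\alpha_nF(\theta_n,X_n,X_{n+1}),\qquad \mathbf P(X_{n+1}=x'\mid\mathcal F_n)=K_{X_n,x'}(\theta_n).\tag{1}$$

The user chooses the update rule $F$ and the step-sizes $\alpha_n$. The kernel $K$ describes an environment that reacts to the parameter.

For a constant step-size $\alpha$, Allmeier and Gast [1] showed that the Polyak–Ruppert average settles at $\theta^*+\alpha V+O(\alpha^2)$, and they expressed $V$ in terms of the model. Since the model is usually unknown, they remove $\alpha V$ by Richardson–Romberg extrapolation between the step-sizes $\alpha$ and $2\alpha$.

If $K$ does not depend on $\theta$, the two recurrences can read the same $N$ observations, and extrapolation preserves the efficient covariance $\Gamma/N$. The distinctive feature of [1], however, is that $K$ does depend on $\theta$. A real system then follows only one recurrence at a time. Giving half of the observations to each recurrence multiplies the covariance by $10$. This suggests a question:

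> Can the bias be removed using only the trajectory that produced it, and how much variance must be paid?

We answer it exactly. Let $\alpha=N^{-\gamma}$, and let $k$ be the number of bias terms $\alpha,\alpha^2,\dots$ that exceed the statistical error $N^{-1/2}$. Suppose that $K$ depends on $m$ coordinates of $\theta$. Theorems 1 and 2 show that the best achievable mean squared error matrix is

$$\binom{k+m/2}{k}\,\frac{\Gamma}{N}.$$

The factor depends on nothing else in the model. For a scalar parameter, the first bias term costs $3/2$ instead of $10$.

The reason is that the iterates fluctuate at distance $\sqrt\alpha$ from $\theta^*$, so they probe the curvature that creates the bias. For estimation, this is worth exactly as much as multiplying the step-size by an independent $\chi^2_m$ variable. The same rule gives the optimal factor for varying step-sizes, including $\alpha_n\propto n^{-\gamma}$ (Corollary 4).

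Our estimator uses the states $X_n$, and Theorem 3 shows why. An environment with a few hidden bits can sense the step-size and imitate a bias. In that case no estimator improves on extrapolation.

*Roadmap.* Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states and illustrates the results. Section 5 presents the method and proves the upper bound. The appendices contain an example, the remaining proofs and the technical lemmas.

## 2 Related work

With small step-sizes, averaged SA has asymptotic covariance $\Gamma/N$ [17], also when the kernel depends on the parameter [6]; see [15] for inference in that setting. Lower bounds identify $\Gamma$ as the optimal covariance for Markovian linear problems [16] and for decision-dependent independent samples [4]. These bounds do not involve the step-size. We show that, along a trajectory generated with a large step-size, the sharp bound is strictly larger.

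The bias of constant-step SA and its reduction by extrapolation are studied in [1, 5, 10, 11, 22]. The same bias affects slowly decreasing step-sizes [13]. The sharpest efficiency results that we know for extrapolation are [19] for SGD and [14] for linear SA with Markovian noise. Both recover the leading term given by $\Gamma$, and both feed the same exogenous data to the two recurrences. The loss caused by independent copies is elementary and is noted in [20]. We know of no earlier result identifying how much of this loss is unavoidable. Lower bounds from a single trajectory appear in [2], for the estimation of the covariance.

Several of our tools are classical. Fitting a regression after a Robbins–Monro experiment goes back at least to [7]. Our variance computation is the equivalent-kernel computation of local polynomial regression [18], and in dimension one it produces the Gaussian-based kernels of [21]. The link between extrapolation and Chebyshev polynomials is from [9]. We use Poisson equations and perturbed test functions as in [1, 3, 12], and the van Trees inequality [8]. The Gaussian shape of the fluctuations is also well known [12, 22]; we prove the uniform version that we need.

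## 3 Model and preliminaries

### 3.1 Model and first assumptions

The parameter lives in a compact convex set $\Theta\subset\mathbb R^d$ and the chain in a finite set $\mathcal X$. Put $f(\theta,x)=\sum_{x'}K_{x,x'}(\theta)F(\theta,x,x')$. Then (1) is the model of [1], with martingale noise $F-f$.

Fix $m\in\{0,\dots,d\}$ and write $\theta^\circ$ for the first $m$ coordinates of a vector $\theta$. The user knows $F$ and $m$, but not $K$.

- **(A1)** $F$ is $C^\infty$ in $\theta$, and there is $\alpha_{\max}>0$ such that $\theta+\alpha_{\max}F(\theta,x,x')\in\Theta$ for all $\theta,x,x'$.
- **(A2)** $K$ is $C^\infty$ and depends only on $\theta^\circ$. Each $K(\theta)$ is unichain, possibly periodic.

The case $m=d$ puts no restriction on how $K$ depends on $\theta$. The case $m=0$ is exogenous noise.

The run has length $N$ and step-sizes

$$\alpha_n=\alpha s_n,\qquad \alpha=N^{-\gamma},\qquad s_n=s(n/N),\qquad 0<\gamma<1.$$

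The *profile* $s:[0,1]\to(0,\infty)$ has bounded variation and is bounded away from zero. A constant step-size is $s\equiv1$. We write $S=s(\tau)$, with $\tau$ uniform on $[0,1]$.

### 3.2 Mean field, noise covariance and stability

Let $\mu$ be the uniform probability row vector on $\mathcal X$. Let $P$ be a real matrix with unit row sums such that $I-P+\mathbf 1\mu$ is invertible. For a stochastic matrix, invertibility is equivalent to being unichain. Define

$$\pi[P]=\mu(I-P+\mathbf 1\mu)^{-1},\qquad \bar f[P](\theta)=\sum_{x,x'}\pi_x[P]\,P_{x,x'}\,F(\theta,x,x').$$

Both are smooth in $P$. Moreover $\pi[P]\mathbf 1=1$ and $\pi[P]P=\pi[P]$, even if $P$ has negative entries.

For a function $h(\theta,x)$, set $\bar h(\theta)=\sum_x\pi_x[K(\theta)]h(\theta,x)$ and $G_h=(I-K+\mathbf 1\mu)^{-1}(h-\bar h)$. Then $G_h$ solves the Poisson equation $(I-K)G_h=h-\bar h$. With $G=G_f$, define

$$D(\theta,x,x')=F(\theta,x,x')-\bar f(\theta)+G(\theta,x')-G(\theta,x).$$

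We have $\sum_{x'}K_{x,x'}D=0$, and the two $G$ terms cancel under the weights $\pi_x[P]P_{x,x'}$. This gives the exact identity

$$\bar f[P](\theta)-\bar f(\theta)=\sum_{x,x'}\pi_x[P]\,\big(P-K(\theta)\big)_{x,x'}\,D(\theta,x,x').\tag{2}$$

- **(A3)** All solutions of $\dot\vartheta=\bar f(\vartheta)$ in $\Theta$ converge to an interior point $\theta^*$, and $H=\nabla\bar f(\theta^*)$ is Hurwitz.

Write $\pi=\pi[K(\theta^*)]$ and $\Sigma_x=\sum_{x'}K_{x,x'}DD^T$, evaluated at $\theta^*$.

- **(A4)** $\Sigma=\sum_x\pi_x\Sigma_x$ is positive definite.

The Polyak–Ruppert covariance is $\Gamma=H^{-1}\Sigma H^{-T}$. We denote by $W$ the positive definite solution of $HW+WH^T+\Sigma=0$.

### 3.3 Discussion of the assumptions and limits

Compared with [1], we assume more derivatives, nondegenerate finite-valued noise and a known update rule. Each proof uses only finitely many derivatives. We need no monotonicity, aperiodicity or uniqueness of an invariant law for $(\theta_n,X_n)$.

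The results are asymptotic, with $d$ and $k$ fixed, and the step-sizes are chosen in advance. We do not determine the minimax constant at the boundary exponents $\gamma=1/(2k)$. The lower bounds concern a system observed online. They do not cover a simulator that can replay the same random numbers.

### 3.4 Notations

A *neighborhood* of $K$ is the set of kernels that satisfy (A2) and are within some distance of $K$ in some $C^j$ norm. By Lemma 7, (A3) and (A4) hold throughout a small enough neighborhood.

We discard $n_0=\lceil\alpha^{-1}\log^2N\rceil=o(N)$ iterations and write

$$\langle\xi_n\rangle=\frac1{N-n_0}\sum_{n=n_0}^{N-1}\xi_n,\qquad z_n=\theta_n-\theta^*,\qquad u_n=z_n/\sqrt\alpha.$$

A smooth function has *order $i$* if it is $O(|z|^i)$, where $z=\theta-\theta^*$.

For a random variable, $\xi=\mathcal O(\epsilon)$ means that, for every finite $r$, $\|\xi\|_{L^r}\le C_r\epsilon$ for large $N$. All such bounds are uniform over the initial condition and over a small enough neighborhood of the kernel. The letters $c$ and $C$ denote positive constants that may change from line to line.

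For a random variable $T\ge0$, define

$$\kappa_k(T)=\Big(\min\big\{\mathbb E\,q(T)^2:\ q\text{ polynomial},\ \deg q\le k,\ q(0)=1\big\}\Big)^{-1}\in[1,\infty].$$

Scaling $T$ by a positive constant does not change $\kappa_k(T)$. The variable $\chi^2_m$ is always independent of $S$, and $\chi^2_0=0$.

## 4 Main results and illustrations

### 4.1 Theoretical results

The *regression estimator of order $k$* is computed in two steps.

1. For each pair $(x,x')$, fit a polynomial $\hat K_{x,x'}$ of degree at most $2k+1$ in $\theta^\circ$ by least squares. The data are the pairs $(\theta_n,\mathbf 1_{X_{n+1}=x'})$ with $n_0\le n<N$ and $X_n=x$.
2. Return the zero $\hat\theta_N$ of $\hat f(\theta)=\bar f[\hat K(\theta)](\theta)$ among the points of $\Theta$ within distance $\sqrt\alpha$ of $\langle\theta_n\rangle$.

If these steps do not define a unique point, return $\langle\theta_n\rangle$.

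**Theorem 1.** *Assume (A1)–(A4) and that $K(\theta^*)$ is irreducible. For every $k\ge0$ and $\gamma\in(0,1)$,*

$$\hat\theta_N-\theta^*=N^{-1/2}\zeta_N+\mathcal O\big(\alpha^{k+1}+N^{-1/2-c}\big),$$

*where $\zeta_N$ is centered and asymptotically normal, and*

$$\mathbb E\,\zeta_N\zeta_N^T\to\kappa_k(S\chi^2_m)\,\Gamma.$$

*The remainder bound and this limit are uniform over initial conditions and over a neighborhood of $K$. For a constant step-size, the factor is $\kappa_k(\chi_m^2)=\binom{k+m/2}{k}$.*

To state optimality, fix a direction $v\ne0$ and a neighborhood $\mathcal U$ of $K$. Let

$$\mathcal R_N(\mathcal U)=\inf_{\hat T}\ \sup_{K'\in\mathcal U,\ \theta_0,\ X_0}N\,\mathbb E_{K'}\big(\hat T-v^T\theta^*(K')\big)^2.$$

The infimum is over all functions of the observations, including those designed for $\mathcal U$. We say that *the price at $K$ is $\kappa$* if, for every $v\neq0$,

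$$\inf_{\mathcal U}\liminf_N\mathcal R_N(\mathcal U)=\inf_{\mathcal U}\limsup_N\mathcal R_N(\mathcal U)=\kappa\,v^T\Gamma v.$$

In the next three statements, $k$ is the integer such that

$$2k\gamma<1<(2k+2)\gamma.\tag{3}$$

**Theorem 2.** *Under the assumptions of Theorem 1 and (3), the price at $K$ is $\kappa_k(S\chi^2_m)$. For a constant step-size it is $\binom{k+m/2}{k}$.*

Thus bias removal is free when $m=0$. When $m\ge1$, the price is due even at a kernel that happens to be constant, because the user does not know that it is.

The proof of the lower bound starts the run at the equilibrium of $K$. If $(2k+1)\gamma<1$, it works from any fixed starting point.

We now compare with extrapolation. Let $\tilde\theta_N$ be the intercept in the least-squares fit of $\theta_n$ on $1,\alpha_n,\dots,\alpha_n^k$, over $n_0\le n<N$. When the profile takes $k+1$ values, this is Richardson–Romberg extrapolation. It uses only the iterates, and its variance factor is $\kappa_k(S)$ (Proposition 6). For $k\ge1$, Lemma 9 gives

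$$\kappa_k(S\chi^2_m)<\kappa_k(S)\quad\text{for every }m,\qquad \lim_{m\to\infty}\kappa_k(S\chi^2_m)=\kappa_k(S).$$

Extrapolation is therefore suboptimal in every finite dimension. This changes when part of the state is hidden.

**Theorem 3.** *Assume (A1)–(A4), (3) and $m\ge1$. Assume also that $F(\theta^*,x,x')^\circ\ne0$ whenever $K_{x,x'}(\theta^*)>0$. Then one can add a finite component to the state so that the enlarged kernel $\tilde K$ has the following properties.*

1. *It satisfies (A2)–(A4), and the law of $(\theta_n,X_n)_n$, $\theta^*$ and $\Gamma$ are unchanged.*
2. *If only $(\theta_n,X_n)_n$ is observed, the price at $\tilde K$ is $\kappa_k(S)$.*

*When this price is finite, $\tilde\theta_N$ attains it. It is infinite if the profile takes at most $k$ values.*

Appendix A gives an explicit example in which the bias is not even identifiable from one step-size.

**Corollary 4.** *Let $\alpha_n=a(n+1)^{-\gamma}$ with $0<a\le\alpha_{\max}$. The prices stated in Theorems 2 and 3 remain valid, with $S=\tau^{-\gamma}$.*

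### 4.2 The value of observing the chain: illustration of Theorems 2 and 3

The following values are exact consequences of Lemma 9.

| Step-sizes | $k$ | Extrapolation, $\kappa_k(S)$ | Optimum, $\kappa_k(S\chi_m^2)$ | Optimum for $m=1$ |
|---|---|---|---|---|
| Constant | 1 | not available | $(m+2)/2$ | $3/2$ |
| Constant | 2 | not available | $(m+2)(m+4)/8$ | $15/8$ |
| $2\alpha$ for half of the run, then $\alpha$ | 1 | $10$ | $10(m+2)/(m+20)$ | $10/7$ |
| $2\alpha$ for a third of the run, then $\alpha$ | 1 | $9$ | $9(m+2)/(m+18)$ | $27/19$ |
| $\alpha_n\propto n^{-1/3}$ | 1 | $4$ | $4(m+2)/(m+8)$ | $4/3$ |

The gap widens with $k$. With step-sizes in $[\alpha,2\alpha]$, extrapolation costs at least $9$, $289$ and $9801$ for $k=1,2,3$, and its cost grows exponentially. Regression on one constant-step run costs only of order $k^{m/2}$. For $m=2$ it costs exactly $k+1$.

## 5 Proof overview and generator method

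### 5.1 Proof overview

We first show that the iterates form an approximately Gaussian regression design (Proposition 5). The proof uses a moment bound (Lemma 7) and the fact that generators have small time averages (Lemma 8). Identity (2) then turns the regression error into a weighted martingale, which gives Theorem 1.

For Theorem 2, we perturb $K$ by $N^{-1/2}$ times a polynomial of degree $2k$ in $(\theta-\theta^*)/\sqrt\alpha$. By (3), this perturbation tends to zero in every $C^j$ norm. Its value at $\theta^*$ determines how far the root moves. Its mean square under the design determines how detectable it is.

For Theorem 3, hidden bits let us use a polynomial in the step-size instead. Both lower bounds are proved in Appendix B.

### 5.2 The design generated by the iterates

For smooth functions $\psi(\theta)$ and $g(\theta,x)$, define

$$\Delta_n(\psi,g)=\frac{\psi(\theta_{n+1})-\psi(\theta_n)}{\alpha_n}+g(\theta_{n+1},X_{n+1})-g(\theta_n,X_n),\qquad \mathcal L_n(\psi,g)=\mathbb E[\Delta_n(\psi,g)\mid\mathcal F_n].$$

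For every $j\ge0$, Taylor's formula gives

$$\mathcal L_n(\psi,g)=\Big[\nabla\psi\cdot f+(K-I)g+\sum_{l=1}^{j}\alpha_n^l\,h_l\Big](\theta_n,X_n)+O(\alpha^{j+1}),\tag{4}$$

with the smooth coefficients

$$h_l(\theta,x)=\sum_{x'}K_{x,x'}(\theta)\Big[\frac{\nabla^{l+1}\psi(\theta)F^{\otimes(l+1)}}{(l+1)!}+\frac{\nabla^lg(\theta,x')F^{\otimes l}}{l!}\Big].$$

Lemma 7 shows that $z_n=\mathcal O(\sqrt\alpha)$ for $n\ge n_0$. Suppose that $\psi$ has order $i\ge1$, $g$ has order $i-1$, and $\omega$ is a smooth weight on $(0,\infty)$. Then Lemma 8 shows that

$$\langle\omega(s_n)\mathcal L_n(\psi,g)\rangle=\mathcal O\big(\alpha^{(i-1)/2}N^{-1/2}\big).\tag{5}$$

We also use that $\psi\mapsto\nabla\psi\cdot Hz$ is invertible on homogeneous polynomials of each positive degree. Its inverse is $p\mapsto-\int_0^\infty p(e^{tH}z)\,dt$.

**Proposition 5.** *Assume (A1)–(A4) and let $Z\sim\mathcal N(0,W)$ be independent of $S$. For every polynomial $p$, smooth weight $\omega$ and state $x$,*

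$$\langle\omega(s_n)\,p(u_n)\,\mathbf 1_{X_n=x}\rangle=\pi_x\,\mathbb E\big[\omega(S)\,p(\sqrt S Z)\big]+\mathcal O(N^{-c}).$$

*Proof.* Put $y_n=z_n/\sqrt{\alpha_n}$. Powers of $s_n$ can be absorbed into $\omega$. It therefore suffices to prove the statement with $p(y_n)$ on the left and $p(Z)$ on the right.

*Averaging the state.* Let $p$ be homogeneous of degree $i$, and let $g_0$ solve $(K(\theta^*)-I)g_0=\mathbf 1_x-\pi_x$. For $g=p(z)g_0$,

$$\mathcal L_n(0,g)=p(z_n)(\mathbf 1_{X_n=x}-\pi_x)+\mathcal O(\alpha^{(i+1)/2}).$$

Apply (5) with order $i+1$ and weight $\omega(s)s^{-i/2}$, then divide by $\alpha^{i/2}$. This gives

$$\langle\omega(s_n)\,p(y_n)\,(\mathbf 1_{X_n=x}-\pi_x)\rangle=\mathcal O(N^{-c}).\tag{6}$$

*Identifying the moments.* Let $\psi$ be homogeneous of degree $i\ge1$ in $z$, and let $g=\nabla\psi\cdot G$. The Poisson equation gives $\nabla\psi\cdot f+(K-I)g=\nabla\psi\cdot\bar f$. Expanding one order further,

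$$\mathcal L_n(\psi,g)=\nabla\psi(z_n)\cdot Hz_n+\alpha_n\nabla^2\psi(z_n):J_{X_n}+\mathcal O(\alpha^{(i+1)/2}),$$

where $J_x=\sum_{x'}K_{x,x'}\big(\tfrac12F+G(x')\big)F^T$ is evaluated at $\theta^*$.

At $\theta^*$, the vector $F+G(x')$ has conditional mean $G(x)$. Stationarity of $\pi$ then gives

$$\Sigma=\sum_{x,x'}\pi_xK_{x,x'}\big[(F+G(x'))(F+G(x'))^T-G(x)G(x)^T\big]=\sum_x\pi_x(J_x+J_x^T).$$

Let $\mathcal A\psi(y)=\nabla\psi\cdot Hy+\frac12\Sigma:\nabla^2\psi$. Apply (5) with weight $\omega(s)s^{-i/2}$, divide by $\alpha^{i/2}$, and use (6) to average $J_{X_n}$. Since $\sqrt\alpha$ and $(\alpha N)^{-1/2}$ are negative powers of $N$, we obtain

$$\langle\omega(s_n)\,\mathcal A\psi(y_n)\rangle=\mathcal O(N^{-c}).$$

By induction on the degree, every polynomial $p$ equals $\mathcal A\psi$ plus a constant, for some polynomial $\psi$. Gaussian integration by parts gives $\mathbb E\mathcal A\psi(Z)=0$, so the constant is $\mathbb Ep(Z)$. Finally, $\langle\omega(s_n)\rangle=\mathbb E\omega(S)+O(n_0/N)$ because $s$ has bounded variation. ∎

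### 5.3 Error of the regression estimator: proof of Theorem 1

Let $e(u)$ be the vector of monomials of degree at most $2k+1$ in $u^\circ$. Put $U=\sqrt SZ$ and $A=\mathbb E\,e(U)e(U)^T$, which is positive definite. Let $K^0$ be the Taylor polynomial of $K$ of degree $2k+1$ at $\theta^*$. Define

$$\begin{aligned}
\hat A_x&=\langle\mathbf 1_{X_n=x}\,e(u_n)e(u_n)^T\rangle&&=\pi_xA+\mathcal O(N^{-c}),\\
\xi_{x,x'}&=\langle\mathbf 1_{X_n=x}\,(\mathbf 1_{X_{n+1}=x'}-K_{x,x'}(\theta_n))\,e(u_n)\rangle&&=\mathcal O(N^{-1/2}),\\
\beta_{x,x'}&=\langle\mathbf 1_{X_n=x}\,(K-K^0)_{x,x'}(\theta_n)\,e(u_n)\rangle&&=\mathcal O(\alpha^{k+1}).
\end{aligned}$$

The first estimate is Proposition 5. The other two follow from Lemma 7, with Burkholder's inequality and Taylor's formula respectively. When $\hat A_x$ is invertible, the normal equations read

$$(\hat K-K^0)_{x,x'}(\theta^*+\sqrt\alpha u)=e(u)^T\hat A_x^{-1}(\xi_{x,x'}+\beta_{x,x'}).\tag{7}$$

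**Localization.** Set

$$\varepsilon=\alpha^{k+1}+\sum_{x,x'}(|\xi_{x,x'}|+|\beta_{x,x'}|),\qquad \eta=\sqrt\alpha+\frac{\varepsilon}{\sqrt\alpha}+|\langle u_n\rangle|+\sum_x|\hat A_x-\pi_xA|.$$

Then $\eta=\mathcal O(N^{-c})$. For any fixed $\eta_0>0$, the probability of $\{\eta>\eta_0\}$ is smaller than every power of $1/N$. As $\Theta$ is bounded, this event is negligible in all our moment estimates. We work on its complement, with $\eta_0$ small.

Irreducibility gives $\pi_x>0$, so the matrices $\hat A_x^{-1}$ are bounded. On the ball $\mathcal B=\{|z|\le2\sqrt\alpha\}$, equation (7) gives $|\hat K-K|\le C\varepsilon$ and $|\nabla\hat K-\nabla K|\le C\varepsilon/\sqrt\alpha$. Hence $\hat f$ is defined on $\mathcal B$, with

$$|\hat f(\theta^*)|\le C\varepsilon,\qquad |\nabla\hat f-H|\le C\eta.$$

The map $\theta\mapsto\theta-H^{-1}\hat f(\theta)$ is therefore a contraction of $\mathcal B$ into itself. Its fixed point is the only zero of $\hat f$ in $\mathcal B$, and it lies within $C\varepsilon\le C\eta\sqrt\alpha$ of $\theta^*$.

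Since $|\langle\theta_n\rangle-\theta^*|\le\eta\sqrt\alpha$, the search ball of the estimator contains this zero and is contained in $\mathcal B$. So the zero is $\hat\theta_N$, and

$$\hat\theta_N-\theta^*=-H^{-1}\hat f(\theta^*)+O(\eta\varepsilon).$$

**Linearization.** Define $p_*(u)=e(0)^TA^{-1}e(u)$ and

$$D^*(\theta,x,x')=D(\theta^*,x,x')-\sum_{x''}K_{x,x''}(\theta)D(\theta^*,x,x'').\tag{8}$$

We have $\pi_x[\hat K(\theta^*)]\hat A_x^{-1}=A^{-1}+O(\eta)$. Inserting (7) at $u=0$ into (2) gives

$$\hat f(\theta^*)=\langle p_*(u_n)D^*(\theta_n,X_n,X_{n+1})\rangle+O\Big(\eta\varepsilon+\sum_{x,x'}|\beta_{x,x'}|\Big).$$

This is the claimed expansion, with $\zeta_N=-\sqrt N\,H^{-1}\langle p_*(u_n)D^*(\theta_n,X_n,X_{n+1})\rangle$.

**Variance.** The terms $p_*(u_n)D^*$ are martingale differences with bounded fourth moments. Their conditional covariances are $p_*(u_n)^2(\Sigma_{X_n}+O(|z_n|))$. By Proposition 5, these average to $\mathbb E[p_*(U)^2]\,\Sigma+\mathcal O(N^{-c})$. This gives the limit of the covariance, and the martingale central limit theorem gives asymptotic normality.

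It remains to identify the factor. By Cauchy–Schwarz,

$$\mathbb E\,p_*(U)^2=e(0)^TA^{-1}e(0)=\Big(\min_{p(0)=1}\mathbb E\,p(U)^2\Big)^{-1},$$

where $p$ ranges over polynomials of degree at most $2k+1$ in $u^\circ$. After a linear change of variables, $Z^\circ$ is standard normal. Averaging $p$ over the orthogonal group preserves $p(0)$ and does not increase $\mathbb Ep(U)^2$. The invariant polynomials are $q(|u^\circ|^2)$ with $\deg q\le k$, so the factor is $\kappa_k(S\chi^2_m)$. Lemma 9 evaluates it for $S=1$. ∎

## 6 Conclusion / discussion

When the environment reacts to the parameter, removing the bias of a large step-size has an unavoidable statistical price. If the chain is observed, that price depends only on the step-size profile, the number of bias terms and the number of coordinates that act on the chain. Regression attains it. With hidden states, the price rises to that of extrapolation. Two cases remain open: continuous state spaces, and step-sizes chosen adaptively from the data.

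# Appendix

## A Why must the state be observed?

Take $\Theta=[-1,1]$, $X_n\in\{\pm1\}$ and $\theta_{n+1}=\theta_n+\alpha(X_{n+1}-\theta_n)$. The state also contains a hidden sign $b_n$. Given the past, the signs $b_{n+1}$ and $X_{n+1}$ are independent, with means

$$\mathbb E[b_{n+1}\mid\mathcal F_n]=\theta_n,\qquad \mathbb E[X_{n+1}\mid\mathcal F_n]=t\,X_n\big(\alpha X_n+(1-\alpha)b_n-\theta_n\big),\qquad |t|\le\tfrac14.$$

These kernels are unichain, and their derivatives are bounded uniformly in $\alpha\in(0,1)$. Start from $\theta_0=X_0=b_0=1$, so that $X_1$ is a fair sign.

For $n\ge1$, given the observations up to time $n$, the sign $b_n$ has mean $\theta_{n-1}$. Since $\theta_n=\alpha X_n+(1-\alpha)\theta_{n-1}$, the next sign $X_{n+1}$ is again fair. The law of the whole observed trajectory therefore does not depend on $t$.

If $\theta$ is frozen, however, the stationary mean of $X_n$ is $t\alpha/(1+t\alpha\theta)$. Hence $\theta^*=t\alpha+O(\alpha^3)$. Even an infinite run at step-size $\alpha$ cannot determine the first-order bias.

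## B Proof of the main results

We use the following consequence of the van Trees inequality [8], obtained with a squared-cosine prior. Let $(P_t)_{|t|\le t_0}$ be laws on a finite set, with a common support, smooth in $t$, and with Fisher information $I(t)$. Let $\vartheta$ be $C^1$ with $\vartheta'>0$. Then every statistic $\hat T$ satisfies

$$\sup_t\mathbb E_t(\hat T-\vartheta(t))^2\ge\frac{(\inf_t\vartheta'(t))^2}{\sup_tI(t)+C_0/t_0^2},\tag{9}$$

where $C_0$ is a universal constant.

Both lower bounds use the following objects, with $D^*$ as in (8):

$$\sigma^2=v^T\Gamma v,\qquad w=-H^{-T}v,\qquad \delta(\theta,x,x')=w^TD^*(\theta,x,x').$$

The function $\delta$ depends on $\theta$ only through $\theta^\circ$. It satisfies

$$\sum_{x'}K_{x,x'}\delta=0,\qquad \sum_{x'}K_{x,x'}\delta^2=w^T\Sigma_xw+O(|z|),\qquad \sum_x\pi_xw^T\Sigma_xw=\sigma^2.\tag{10}$$

For small $t$, let $\Phi(t,\theta)$ be the mean field of the kernel with entries $K_{x,x'}(1+t\delta)$. It is smooth, and (2) gives $\partial_t\Phi(0,\theta^*)=\Sigma w$.

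Finally, fix $\lambda>0$ and a polynomial $q$ of degree at most $k$ with $q(0)=1$. Limits involving $t$ are uniform over $|t|\le t_0=\lambda/\sqrt N$.

### B.1 Proof of Theorem 2

The upper bound follows from Theorem 1, because $\alpha^{k+1}=o(N^{-1/2})$ and $\Gamma$ is continuous in $K$.

For the lower bound, let $W^\circ$ be the covariance of $Z^\circ$. Set $p(u)=q\big(u^{\circ T}(W^\circ)^{-1}u^\circ\big)$, with $p=1$ if $m=0$. Define

$$K^t_{x,x'}(\theta)=K_{x,x'}(\theta)\Big[1+t\,p\Big(\frac{\theta-\theta^*}{\sqrt\alpha}\Big)\delta(\theta,x,x')\Big].$$

In every $C^j$ norm, the bracket differs from $1$ by $O(t_0\alpha^{-k})$, which tends to zero by (3). By (10), $K^t$ is a kernel for large $N$. It eventually belongs to any given neighborhood of $K$.

**Motion of the root.** The mean field of $K^t$ is $\bar f^t(\theta)=\Phi\big(tp(z/\sqrt\alpha),\theta\big)$. It converges to $\bar f$ in $C^2$, and $\bar f^t(\theta^*)=O(t)$. Its root therefore satisfies $\theta^*_t-\theta^*=O(t)=o(\sqrt\alpha)$. In particular, $p\big((\theta_t^*-\theta^*)/\sqrt\alpha\big)\to1$. Implicit differentiation gives

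$$\frac d{dt}v^T\theta^*_t\to-v^TH^{-1}\Sigma w=\sigma^2.\tag{11}$$

**Information.** Take $\theta_0=\theta^*$ and any $X_0$. The iterates are functions of the states that do not depend on $t$. The score is a sum of martingale differences, so

$$I(t)=(1+o(1))\sum_{n<N}\mathbb E_t\Big[p(u_n)^2\sum_{x'}K_{X_n,x'}(\theta_n)\,\delta(\theta_n,X_n,x')^2\Big].$$

Here $u_n$ is centered at $\theta^*$. Centering it at $\theta^*_t$ changes it by $o(1)$, so we can use Lemma 7 and Proposition 5 for $K^t$.

By Lemma 7, the terms $n<n_0$ contribute at most $C(n_0+|u_0|^{4k}/\alpha)$, which is $o(N)$. If $(2k+1)\gamma<1$, this is $o(N)$ for any $\theta_0$.

For the remaining terms, use (10), Proposition 5 and the continuity of $\pi$ and $W$ in the kernel. We obtain

$$I(t)/N\to\sigma^2\,\mathbb E\,p(U)^2=\sigma^2\,\mathbb E\,q(S\chi_m^2)^2.$$

By (9) and (11), for every $\mathcal U$,

$$\liminf_N\mathcal R_N(\mathcal U)\ge\frac{\sigma^4}{\sigma^2\,\mathbb E\,q(S\chi^2_m)^2+C_0/\lambda^2}.$$

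Let $\lambda\to\infty$ and minimize the denominator over $q$. ∎

### B.2 The variance of extrapolation

**Proposition 6.** *Assume (A1)–(A4) and $\kappa_k(S)<\infty$. Then $\tilde\theta_N$ satisfies the expansion of Theorem 1, with the same uniformity and with factor $\kappa_k(S)$.*

*Proof.* Since $S$ is bounded away from zero, $\kappa_k(S)<\infty$ means that its support has at least $k+1$ points. The empirical moment matrices of $(1,s_n,\dots,s_n^k)$ thus converge to an invertible matrix.

It follows that $\tilde\theta_N=\langle\omega(s_n)\theta_n\rangle$, for a polynomial $\omega$ of degree at most $k$ whose coefficients are bounded in $N$. It satisfies

$$\langle\omega(s_n)\rangle=1,\qquad\langle\omega(s_n)\alpha_n^l\rangle=0\quad(1\le l\le k),\qquad\langle\omega(s_n)^2\rangle\to\kappa_k(S).$$

We claim that if $h$ has order $i$, $l\ge0$ and $i+2l\ge2$, then

$$\langle\omega(s_n)\,\alpha_n^l\,h(\theta_n,X_n)\rangle=\mathcal O\big(\sqrt{\alpha/N}+\alpha^{k+1}\big).\tag{12}$$

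This is immediate if $l\ge k+1$, and follows from Lemma 7 if $i\ge2k+2$. We use downward induction on $l$ and, for fixed $l$, downward induction on $i$.

- If $i\ge1$, put $c_0=0$. Choose a homogeneous polynomial $\psi$ such that $\nabla\psi\cdot Hz$ is the Taylor term of degree $i$ of $\bar h$.
- If $i=0$, put $c_0=\bar h(\theta^*)$ and $\psi=0$. In this case $l\ge1$.

The function $h'=\bar h-c_0-\nabla\psi\cdot\bar f$ has order $i+1$. The function $g=G_{\nabla\psi\cdot f-h}$ has order $(i-1)_+$, and

$$\nabla\psi\cdot f+(K-I)g=h-c_0-h'.$$

By (4), at $(\theta_n,X_n)$,

$$h=c_0+h'+\mathcal L_n(\psi,g)-\sum_{j=1}^k\alpha_n^jh_j+O(\alpha^{k+1}).$$

Multiply by $\omega(s_n)\alpha_n^l$ and average. The constant contributes zero. The terms $h'$ and $h_j$ are covered by the induction hypothesis. By (5), the generator contributes $\mathcal O(\alpha^{l+(i-1)_+/2}N^{-1/2})$, which is $\mathcal O(\sqrt{\alpha/N})$. This proves (12).

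Now take $\psi=z$ and $g=G$, coordinate by coordinate. We have three estimates.

- Lemma 8 gives $\langle\omega(s_n)\Delta_n\rangle=\mathcal O(\alpha^{-1/2}/N)$.
- The difference $\Delta_n-\mathcal L_n$ equals $D(\theta_n,X_n,X_{n+1})$ plus a martingale difference of size $O(\alpha)$.
- By (4), $\mathcal L_n-Hz_n$ is a sum of terms covered by (12), plus $O(\alpha^{k+1})$.

Together they give

$$\tilde\theta_N-\theta^*=-H^{-1}\langle\omega(s_n)D(\theta_n,X_n,X_{n+1})\rangle+\mathcal O\big(\alpha^{k+1}+N^{-1/2-c}\big).$$

The covariance and the central limit theorem follow from Proposition 5, as in Section 5.3. ∎

### B.3 Proof of Theorem 3

**The hidden component.** Choose a linear form $\ell$, depending only on $\theta^\circ$, that is nonzero on each of the finitely many vectors $F(\theta^*,x,x')$ with $K_{x,x'}(\theta^*)>0$. Scale it so that $|\ell|\le1/2$ on $\Theta$. Set $c_{x,x'}=\ell(F(\theta^*,x,x'))$ for these pairs, and $c_{x,x'}=1$ for the others.

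Let $\nu_\theta$ be the law of $k$ independent signs of mean $\ell(\theta)$. The enlarged state is $(x^-,x,b)\in\mathcal X^2\times\{\pm1\}^k$. Under $\tilde K(\theta)$, it moves to $(x,x',b')$ with probability $K_{x,x'}(\theta)\nu_\theta(b')$. The update remains $F(\theta,x,x')$.

Every harmonic function of $\tilde K(\theta)$ depends only on $x$ and is harmonic for $K(\theta)$. It is thus constant, so $\tilde K(\theta)$ is unichain. The law of $(\theta_n,X_n)_n$ and the functions $\bar f$ and $D$ are unchanged. This proves the first property. Proposition 6, applied to $\tilde K$, gives the upper bound on the price.

**The perturbation.** Write $q(s)=\sum_{i\le k}q_is^i$, and define

$$Q(\theta,x^-,x,b)=\sum_{i=0}^kq_i\prod_{j=1}^i\frac{\ell(\theta)-b_j}{\alpha\,c_{x^-,x}}.$$

Let $\tilde K^t$ be obtained by multiplying the transition probabilities of $\tilde K$ by $1+tQ\delta(\theta,x,x')$. The perturbation is $O(t_0\alpha^{-k})$ in every $C^j$ norm. So $\tilde K^t$ is eventually a kernel in any given neighborhood of $\tilde K$.

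**With a frozen parameter.** Under the stationary law of $\tilde K^t(\theta)$, the vector $b$ has law $\nu_\theta$ and is independent of $(x^-,x)$, since this holds after any single transition. Averaging over $b$ turns $Q$ into $q_0=1$. The mean field is therefore $\Phi(t,\theta)$, and (11) holds.

**Along the run.** Fix the initial condition. For $n\ge1$, given $X_0,\dots,X_n$, the current signs have law $\nu_{\theta_{n-1}}$. Indeed, they were drawn at the last transition, conditionally independently of $X_n$.

We have $\ell(\theta_n)-\ell(\theta_{n-1})=\alpha s_{n-1}\ell(F(\theta_{n-1},X_{n-1},X_n))$. The conditional mean of $Q$ is thus $q(s_{n-1}\rho_n)$, where

$$\rho_n=\frac{\ell(F(\theta_{n-1},X_{n-1},X_n))}{c_{X_{n-1},X_n}}.$$

The observed process therefore satisfies

$$\mathbf P_t(X_{n+1}=x'\mid X_0,\dots,X_n)=K_{X_n,x'}(\theta_n)\big[1+t\,q(s_{n-1}\rho_n)\,\delta(\theta_n,X_n,x')\big].$$

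The first transition contributes $O(\alpha^{-2k})=o(N)$ to the Fisher information. Hence

$$I(t)=o(N)+(1+o(1))\sum_{n=1}^{N-1}\mathbb E_t\Big[q(s_{n-1}\rho_n)^2\sum_{x'}K_{X_n,x'}(\theta_n)\,\delta(\theta_n,X_n,x')^2\Big].$$

The variables $\rho_n$ are bounded. On transitions allowed by $K(\theta^*)$, we have $\rho_n=1+O(|z_{n-1}|)$. The other transitions have conditional probability $O(|z_{n-1}|)$. By Lemma 7, $\sum_n\mathbb E_t|\rho_n-1|=o(N)$.

Since $s$ has bounded variation, we may replace $q(s_{n-1}\rho_n)$ by $q(s_n)$ at a cost $o(N)$. Proposition 5 for $\tilde K^t$, together with (10), gives

$$I(t)/N\to\sigma^2\,\mathbb E\,q(S)^2.$$

Apply (9), let $\lambda\to\infty$, and choose the best $q$. This gives the lower bound $\kappa_k(S)\sigma^2$, including when it is infinite. If the profile takes at most $k$ values, $q$ can vanish at all of them, and $\kappa_k(S)=\infty$. ∎

### B.4 Proof of Corollary 4

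Put $\alpha=N^{-\gamma}$, $s_n=\alpha_n/\alpha$ and $S=a\tau^{-\gamma}$. The constant $a$ does not affect $\kappa_k$. Let $T=S\chi_m^2$ in the observed case and $T=S$ in the hidden case. By (3), $\mathbb ET^{2k}<\infty$.

Fix $\epsilon\in(0,1)$. After time $\lceil\epsilon N\rceil$, the run has a profile as in Section 3.1, up to an error $O(1/N)$ in each $s_n$. Such errors preserve bounded variation and the estimates of Riemann sums, so the preceding proofs apply to this part of the run.

*Upper bound.* Apply the estimators to this part only. Their guarantees are uniform in the initial condition. The resulting factor is $(1-\epsilon)^{-1}\kappa_k(T_\epsilon)$, where $T_\epsilon$ is $T$ conditioned on $\tau\ge\epsilon$. As $\epsilon\to0$, the first $2k$ moments of $T_\epsilon$ converge to those of $T$, so the factor tends to $\kappa_k(T)$.

*Lower bound.* Use the same perturbations. By Lemma 7, $\mathbb E_t|u_n|^{4k}\le C(1+s_n^{2k})$ for all $n$. In both cases, the information from the first $\lceil\epsilon N\rceil$ steps is at most

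$$C\sum_{n\le\epsilon N}(1+s_n^{2k})+o(N)\le CN\epsilon^{1-2k\gamma}+o(N).$$

The next $n_0$ steps contribute $o(N)$. The rest contribute $N\sigma^2\,\mathbb E[q(T)^2\mathbf 1_{\tau\ge\epsilon}]+o(N)$, as before. Let $\epsilon\to0$ and apply (9). ∎

## C Technical lemmas

### C.1 Stability and moments

**Lemma 7.** *Assume (A1)–(A4). These assumptions hold on a neighborhood of $K$, on which $\theta^*,H,\pi,\Sigma$ and $W$ vary continuously. Uniformly on this neighborhood, for every integer $r\ge1$ and large $N$,*

$$\mathbb E|z_n|^{2r}\le C_r\big(e^{-c_r\alpha n}|z_0|^{2r}+\alpha^r\big).$$

*For the step-sizes of Corollary 4, $\mathbb E|z_n|^{2r}\le C_r\alpha_n^r$.*

*Proof.* Being unichain is an open condition, by the invertibility criterion of Section 3.2. By (A1) and convexity, $\theta+\alpha_{\max}\bar f(\theta)\in\Theta$, so the flow $\phi_t$ of $\bar f$ preserves $\Theta$.

The point $\theta^*$ is locally exponentially stable and attracts the compact set $\Theta$, so the attraction is uniform. Since $H$ is Hurwitz, the variational equation gives a time $t_1$ such that $\|\nabla\phi_{t_1}\|\le1/4$ on $\Theta$.

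For nearby kernels this norm is at most $1/2$, so $\phi_{t_1}$ remains a contraction of $\Theta$. The implicit function theorem gives a nearby interior root with Hurwitz Jacobian. This root is the fixed point of the contraction, so it attracts $\Theta$. The continuity statements and (A4) follow from the defining formulas.

For each such kernel, let $\Lambda(\theta)=\int_0^{t_1}|\phi_t(\theta)-\theta^*|^2dt$. With uniform constants,

$$c|z|^2\le\Lambda\le C|z|^2,\qquad |\nabla\Lambda|\le C|z|,\qquad|\nabla^2\Lambda|\le C,$$

and

$$\nabla\Lambda\cdot\bar f=|\phi_{t_1}(\theta)-\theta^*|^2-|z|^2\le-\tfrac34|z|^2.$$

Take $\psi=\Lambda^r$ and $g=\nabla\psi\cdot G$. Taylor's formula, the Poisson equation and Young's inequality give

$$\mathcal L_n(\psi,g)=\nabla\psi\cdot\bar f(\theta_n)+O\big(\alpha_n(|z_n|+\alpha_n)^{2r-2}\big)\le-c|z_n|^{2r}+C\alpha_n^r.$$

For a small number $a>0$, put $\Psi_a=\psi+ag+a^r$. Since $a|g|\le C\sqrt a\,(|z|^{2r}+a^r)$, the function $\Psi_a$ is comparable to $|z|^{2r}+a^r$. Also $|\partial_a\Psi_a|\le C\Psi_a/a$. Thus, once $\alpha_n$ is small, $E_n=\mathbb E\Psi_{\alpha_n}(\theta_n,X_n)$ satisfies

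$$E_{n+1}\le e^{C|\log(\alpha_{n+1}/\alpha_n)|}\big[(1-c\alpha_n)E_n+C\alpha_n^{r+1}\big].$$

For a profile as in Section 3.1, the product of the exponential factors is bounded. Iterating gives the first estimate.

For decreasing step-sizes, $|\log(\alpha_{n+1}/\alpha_n)|=O(1/n)=o(\alpha_n)$. For large $n$, the ratio $E_n'=E_n/\alpha_n^r$ then satisfies $E'_{n+1}\le(1-c\alpha_n/2)E'_n+C\alpha_n$, so it is bounded. Compactness of $\Theta$ covers the finitely many earlier indices. ∎

### C.2 Time averages of generators

**Lemma 8.** *Assume (A1)–(A4). Let $\psi$ have order $i\ge1$ and let $g$ have order $i-1$. For a smooth weight $\omega$,*

$$\langle\omega(s_n)\Delta_n(\psi,g)\rangle=\mathcal O(\alpha^{i/2-1}/N),$$

*and (5) holds. The constants depend on $\omega$ only through its $C^1$ norm on $[\inf s,\sup s]$.*

*Proof.* For $n\ge n_0$, Lemma 7 gives $\psi(\theta_n)=\mathcal O(\alpha^{i/2})$ and $g(\theta_n,X_n)=\mathcal O(\alpha^{(i-1)/2})$. The sequences $\omega(s_n)$ and $\omega(s_n)/s_n$ are bounded and have bounded total variation. Summation by parts gives the first estimate.

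The mean value theorem gives $\Delta_n=\mathcal O(\alpha^{(i-1)/2})$. The terms $\Delta_n-\mathcal L_n$ are martingale differences, so Burkholder's inequality yields

$$\langle\omega(s_n)(\Delta_n-\mathcal L_n)\rangle=\mathcal O(\alpha^{(i-1)/2}N^{-1/2}).$$

Since $\alpha N\ge1$, this bound dominates the first one, and (5) follows. ∎

### C.3 Computation of the factors

**Lemma 9.**

1. $\kappa_k(\chi^2_m)=\binom{k+m/2}{k}$.
2. $\kappa_1(S)^{-1}=1-\dfrac{(\mathbb ES)^2}{\mathbb ES^2}$ *and* $\kappa_1(S\chi_m^2)^{-1}=1-\dfrac m{m+2}\dfrac{(\mathbb ES)^2}{\mathbb ES^2}$.
3. *For $k\ge1$, $\kappa_k(S\chi^2_m)<\kappa_k(S)$, and $\kappa_k(S\chi^2_m)\to\kappa_k(S)$ as $m\to\infty$.*
4. *If $1\le S\le2$, then $\kappa_k(S)\ge T_k(3)^2$, where $T_k$ is the Chebyshev polynomial.*

*Proof.* (1) The case $m=0$ is clear. For $m\ge1$, the Laguerre polynomials $L_i=L_i^{(m/2-1)}$ are orthogonal for the law of $\chi^2_m/2$. They satisfy $L_i(0)=\mathbb EL_i^2=\binom{i+m/2-1}{i}$. By Cauchy–Schwarz,

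$$\kappa_k(\chi^2_m)=\sum_{i=0}^k\frac{L_i(0)^2}{\mathbb EL_i^2}=\sum_{i=0}^k\binom{i+m/2-1}{i}=\binom{k+m/2}{k}.$$

(2) For nonzero $T$, we have $\min_b\mathbb E(1-bT)^2=1-(\mathbb ET)^2/\mathbb ET^2$. The first two moments of $\chi^2_m$ are $m$ and $m(m+2)$.

(3) The quantity $\kappa_k(S\chi^2_m)$ is finite, so for the inequality we may assume $\kappa_k(S)<\infty$. The minimizer $q_*$ for $S$ is then unique, and it is nonconstant by (2). This settles $m=0$.

For $m\ge1$, let $q$ be the minimizer for $S\chi^2_m$. For every $y>0$, we have $\mathbb Eq(yS)^2\ge1/\kappa_k(S)$. Equality requires $q(y\,\cdot)=q_*$, which holds for at most one $y$. Integrating over $y\sim\chi^2_m$ gives the strict inequality.

For the limit, note that $\mathbb Eq(S\chi^2_m/m)^2\to\mathbb Eq(S)^2$ for each fixed $q$. Hence $\liminf_m\kappa_k(S\chi^2_m)\ge\kappa_k(S)$.

(4) The polynomial $q(s)=T_k(3-2s)/T_k(3)$ equals $1$ at zero and is bounded in absolute value by $1/T_k(3)$ on $[1,2]$. ∎
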